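# The Price of a Coverage Tolerance Band in Conformal Prediction Under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust conformal prediction keeps coverage above a target when test inputs are attacked. Qian and Xing (2025) consider a stronger requirement: coverage should stay in a band $[1-\alpha-\beta,\,1-\alpha+\beta]$ over a range of unknown attack strengths. We ask how much larger the prediction sets must be because of the upper edge of this band. We answer this for $K$ Gaussian classes with a common covariance, in any dimension, for any attack norm and any range of strengths. (i) Whenever the upper edge has a cost, an optimal predictor reports each label on a convex region, subject to one coin flip. (ii) On the probit scale, the optimal size contribution of a label grows no faster than its robust coverage. (iii) The band multiplies the optimal size by at most $\exp(\Delta\sqrt{2\log(2K)})$, where

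$$\Delta=2\,\Phi^{-1}\!\left(\frac{\sqrt{\alpha+\beta}}{\sqrt{\alpha+\beta}+\sqrt{2\beta}}\right).$$

The constant $\Delta$ is sharp as $K\to\infty$, for both $\ell_2$ and $\ell_\infty$ attacks. For general distributions the factor can be linear in $K$.

## 1 Introduction

Conformal prediction (CP) turns a trained classifier into prediction sets with a finite-sample coverage guarantee (Vovk et al., 2005). Without distribution shift, and with ties broken at random, the guarantee is essentially two-sided: a set advertised at 90% covers about 90% of the time.

Adversarial attacks break this property. Robust versions of CP restore the lower bound on coverage (Gendler et al., 2022; Yan et al., 2024), but they may cover far more often than advertised when the attack is weaker than expected. Qian and Xing (2025) study both sides. They attack the calibration data and describe, for a fixed model and small perturbations, an interval of test-time strengths on which coverage stays within a tolerance $\beta$ of the target. The length of that interval is determined by $\beta$ and the model.

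In practice the threat determines the interval. We therefore reverse the question: *if the band must hold on a prescribed interval of attack strengths, how large must the prediction sets be?* An upper bound on coverage might seem harmless for efficiency, since smaller sets cover less. However, the two edges together limit how much coverage an attack may remove, and this can force the sets to grow. Our contributions are the following:

- We determine the shape of optimal predictors for Gaussian classes. The regions are convex, and the only randomization needed is to discard a label with a fixed probability (Theorem 1). To our knowledge, convexity is new even for the usual one-sided requirement.
- We derive a sharp bound on how fast optimal size grows with robust coverage. It involves neither the dimension nor the attack (Theorem 2).
- We show that the worst-case price of the band is a factor $\exp((\Delta+o(1))\sqrt{2\log K})$ in size (Theorem 3). The upper bound comes from a modification of split CP whose validity is distribution-free (Proposition 1).

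## 2 Related Work

### 2.1 Optimal adversarial classification

For two Gaussian classes, Bhagoji et al. (2019) showed that a linear classifier is optimal against attacks in any norm. Dobriban et al. (2020) treated imbalanced problems with two and three classes. For general multiclass problems, García Trillos et al. (2023) gave an optimal transport formulation of the optimal risk. Fawzi et al. (2018) used Gaussian isoperimetry to limit robustness, and we use it in the same way. The coverage that an attack can remove is a set-valued analogue of the boundary error of Zhang et al. (2019).

### 2.2 Adversarially robust conformal prediction

Without attacks, the smallest prediction sets are superlevel sets of the posterior (Sadinle et al., 2019). Gendler et al. (2022) and Yan et al. (2024) certify one-sided coverage under attack, and the latter give methods for reducing size. Yang and Jin (2026) characterize optimal sets with one-sided coverage under finitely many fixed distributions. Li (2026) makes coverage independent of the attack by using only features that the attacker cannot reach. Norm-bounded attacks leave no such features. We know of no earlier result on the optimal size under the two-sided requirement of Qian and Xing (2025).

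### 2.3 Robust testing and convexity

Huber and Strassen (1973) showed that one statistic solves a robust testing problem at all levels. Our Lemma 1 constructs a statistic of this kind, and the new point is its convexity. Chambolle et al. (2013) proved convexity for local variational problems in Gauss space, including perimeter problems, which correspond to infinitesimal attacks.

To handle finite attacks we use an iteration similar to the scaling algorithms of Chizat et al. (2018). We alternate the inequalities of Prékopa and Hölder along it, an idea that Fathi et al. (2020) used to prove the contraction theorem of Caffarelli (2000). The reduction of a convex function to one dimension by Ehrhard's inequality appears in Gozlan et al. (2017).

## 3 Preliminaries

### 3.1 Split Conformal Prediction

Let $(X,Y)\in\mathbb R^d\times\{1,\dots,K\}$. Write $\pi_y>0$ for the class probabilities, $P_y$ for the law of $X$ given $Y=y$, and $P_X$ for the law of $X$.

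Fix a continuous nonconformity score $S(x,y)$. Label-conditional split CP at level $q$ takes the $n_y$ calibration scores of class $y$ and lets $Q_y$ be the $\lceil q(n_y+1)\rceil$-th smallest. Ranks $0$ and $n_y+1$ give $-\infty$ and $+\infty$. For i.i.d. data, a new score from class $y$ is at most $Q_y$ with probability at least $q$ (Vovk et al., 2005).

More generally, a *rule* is a possibly random family of regions $G_1,\dots,G_K\subseteq\mathbb R^d$, independent of the test point. It predicts $C(x)=\{y:x\in G_y\}$. We take the regions to be closed, as they are for continuous scores.

### 3.2 Attacks and the tolerance band

Let $B$ be the closed unit ball of an arbitrary norm. Coverage under the worst attack of strength $\epsilon$ is

$$\Gamma(\epsilon)=\mathbb P\big(Y\in C(X+z)\text{ for all }z\in\epsilon B\big).$$

This is nonincreasing in $\epsilon$. For a fixed $\epsilon_0\ge0$, we measure efficiency by

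$$\mathrm{Size}=\mathbb E\,\Big|\bigcup_{z\in\epsilon_0B}C(X+z)\Big|=\sum_y\mathbb E\,P_X(G_y+\epsilon_0B).$$

With $\epsilon_0=0$ this is the usual average size. A positive $\epsilon_0$ counts every label that an attack of that strength can bring into the set. Our results hold for every choice.

Fix strengths $0\le a<b$ and levels $0<\beta<\alpha$ with $\alpha+\beta\le1/2$. Put

$$L=1-\alpha-\beta,\qquad U=1-\alpha+\beta,\qquad \rho=\frac{\alpha+\beta}{2\beta}>1.$$

Coverage lies in $[L,U]$ for all $\epsilon_{test}\in[a,b]$ exactly when $\Gamma(b)\ge L$ and $\Gamma(a)\le U$. We call such a rule *band-valid*. We compare two infima over all rules:

$$\mathrm{OPT}_1=\inf\{\mathrm{Size}:\Gamma(b)\ge L\},\qquad
\mathrm{OPT}_2=\inf\{\mathrm{Size}:\Gamma(b)\ge L,\ \Gamma(a)\le U\}.$$

The ratio $\mathrm{OPT}_2/\mathrm{OPT}_1$ is the *price of the band*.

### 3.3 The Whole Pipeline

Choose classwise targets $q_y\in[0,1]$ with $\sum_y\pi_yq_y=L$. The choice $q_y\equiv L$ requires no knowledge of the distribution. Set

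$$\kappa_y=q_y+\frac{1-q_y}{\rho},\qquad q_y'=\frac{q_y}{\kappa_y}.\tag{1}$$

The odds of $q_y'$ are $\rho$ times the odds of $q_y$.

- **Training.** Fit a continuous score $S$ on independent data.
- **Calibration.** Compute the attacked scores $\max_{z\in bB}S(x_i+z,y_i)$. Obtain $Q_y$ from them by label-conditional split CP at level $q_y'$.
- **Testing.** Use $G_y=\{x:S(x,y)\le Q_y\}$ with probability $\kappa_y$, and $G_y=\emptyset$ otherwise.

We call the last step *thinning*. For the band $[88\%,92\%]$ and constant targets, the pipeline calibrates at about $95.7\%$ and keeps each label with probability $92\%$.

## 4 Main Results

We first establish validity and describe the optimal rules. We then determine their size.

### 4.1 Validity and the shape of optimal rules

**Proposition 1.** *For every distribution, score and calibration sample size, the pipeline satisfies $L\le\Gamma(\epsilon)\le U$ for all $\epsilon\in[0,b]$.*

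Indeed, the split CP guarantee gives $\Gamma(b)\ge\sum_y\pi_y\kappa_yq_y'=L$. Thinning gives $\Gamma(0)\le\sum_y\pi_y\kappa_y=L+(1-L)/\rho=U$.

To study size we use the standard Gaussian model.

**Assumption 1.** $P_y=N(\mu_y,\Sigma)$ for arbitrary means $\mu_y$ and a common positive definite $\Sigma$.

Randomization cannot be avoided in general.

**Example 1.** Take two equally likely classes, $\Sigma=\sigma^2I$, an $\ell_2$ or $\ell_\infty$ attack, and the band $[88\%,92\%]$. If a deterministic rule covers a class with probability $q$ at strength $b$, Gaussian isoperimetry gives coverage at least $\Phi(\Phi^{-1}(q)+(b-a)/\sigma)$ at strength $a$. This function is increasing and concave in $q$. Subject to $\Gamma(b)\ge0.88$, its average is therefore smallest at class coverages $1$ and $0.76$. Band validity then requires

$$b-a\le\sigma\big(\Phi^{-1}(0.84)-\Phi^{-1}(0.76)\big)<0.29\,\sigma,$$

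however the model was trained.

Call a rule *thinned convex* if each $G_y$ equals a fixed closed convex set with some probability and is empty otherwise.

**Theorem 1.** *Under Assumption 1, both infima are attained. A thinned convex rule attains $\mathrm{OPT}_1$. If $\mathrm{OPT}_2>\mathrm{OPT}_1$, a thinned convex rule also attains $\mathrm{OPT}_2$.*

The proof is in Appendix A.2. Without attacks, convexity follows from the formula for the posterior. Under attack no such formula is available, so we obtain the optimal score as the limit of an iteration that preserves convexity. A convex function can be constant on a set of positive measure only at its minimum. This is why an optimal rule only needs to randomize against the empty set.

### 4.2 Impact of the band on prediction set size

Let $R_y(q)$ be the least contribution $\mathbb E\,P_X(G_y+\epsilon_0B)$ of label $y$ among rules that cover class $y$ with probability at least $q$ at strength $b$.

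**Theorem 2.** *Under Assumption 1, for every label $y$ and $0<q<q'<1$,*

$$\Phi^{-1}(R_y(q'))-\Phi^{-1}(R_y(q))\le\Phi^{-1}(q')-\Phi^{-1}(q).$$

The proof, in Appendix A.3, uses convexity to reduce to one dimension. The theorem controls the cost of raising the calibration level from $q_y$ to $q_y'$ in (1). The largest probit shift caused by multiplying odds by $\rho$ is

$$\Delta=2\,\Phi^{-1}\!\left(\frac{\sqrt\rho}{1+\sqrt\rho}\right).$$

Our main result says that this shift determines the price of the band.

**Theorem 3.**

*(a) Under Assumption 1,*

$$\mathrm{OPT}_2\le K\,\Phi\!\Big(\Phi^{-1}\!\big(\mathrm{OPT}_1/K\big)+\Delta\Big)\le\mathrm{OPT}_1\cdot\exp\!\big(\Delta\sqrt{2\log(2K)}\big).$$

*(b) Fix $\alpha,\beta,a,b,\epsilon_0$ and an $\ell_p$ attack with $2\le p\le\infty$. There are models satisfying Assumption 1, with $d=K-1$, such that as $K\to\infty$,*

$$\mathrm{OPT}_1\le3\qquad\text{and}\qquad\mathrm{OPT}_2\ge\exp\!\big((\Delta-o(1))\sqrt{2\log K}\big).$$

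The proof is in Appendix A.4. The worst-case price thus grows faster than every power of $\log K$ and more slowly than every power of $K$. Part (a) uses the pipeline with optimal scores and population quantiles. Part (b) applies to all rules, so no method of training or calibration improves the exponent.

**Remark 1.** Theorems 2 and 3(a) also hold when $X$ is a nondegenerate Gaussian and each $x\mapsto\mathbb P(Y=y\mid X=x)$ is positive and log-concave. This includes multinomial logistic regression.

**Remark 2.** Some distributional assumption is necessary. For $\ell_\infty$ attacks there are distributions with $\mathrm{OPT}_1\le1$ and $\mathrm{OPT}_2\ge L(\alpha-\beta)K$.

Both remarks are proved in Appendix A.5.

## 5 Numerical Illustration

The table evaluates the first bound of Theorem 3(a) for a 90% target and $\mathrm{OPT}_1=1$. The size bounds are rounded up. They are values of the formula, not experimental measurements.

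| Band | $\Delta$ | $K=10$ | $K=100$ | $K=1000$ |
|---|---|---|---|---|
| 87%–93% | 0.483 | 2.2 | 3.3 | 4.6 |
| 88%–92% | 0.685 | 2.8 | 5.1 | 8.1 |
| 89%–91% | 1.055 | 4.2 | 10.2 | 21.0 |

## 6 Conclusion

A tolerance band can be maintained over any bounded range of attack strengths by calibrating at a higher level and then thinning. For Gaussian classes, convex regions are optimal, and the worst-case price is $\exp((\Delta+o(1))\sqrt{2\log K})$. The upper edge of the band is therefore a substantive requirement, worth imposing only when over-coverage matters.

Our size results concern population optima and exact worst-case attacks. We do not give an efficient way to compute the optimal score in high dimension. The price for unequal covariances also remains open.

## Appendix A. Proofs

Since the norm is arbitrary, a linear change of variables lets us take $\Sigma=I$. Write $\gamma$ and $\phi$ for the standard Gaussian measure and density in any dimension. Put

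$$w=b-a,\qquad r=b+\epsilon_0,\qquad T_t(q)=\Phi(\Phi^{-1}(q)+t).$$

For $t\ge0$, the map $T_t$ fixes $0$ and $1$. It is increasing and concave, since $T_t'(q)=\exp(-t\Phi^{-1}(q)-t^2/2)$.

We use four known facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). Sums and integrals of log-convex functions are log-convex, by Hölder's inequality.
- **(F2)** On nonempty convex sets, $A\mapsto\Phi^{-1}(\gamma(A))$ is concave under Minkowski combinations (Ehrhard, 1983).
- **(F3)** If $B$ contains the Euclidean unit ball, then $\gamma(A+tB)\ge T_t(\gamma(A))$ for closed $A$ (Borell, 1975).
- **(F4)** The hazard rate $H(z)=\phi(z)/\Phi(-z)$ is convex on $\mathbb R$ (Sampford, 1953).

Define the *core* of a region as the closed set $A_y=\{x:x+bB\subseteq G_y\}$. Then, term by term,

$$\Gamma(b)=\sum_y\pi_y\,\mathbb EP_y(A_y),\qquad
\Gamma(a)\ge\sum_y\pi_y\,\mathbb EP_y(A_y+wB),\qquad
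\mathrm{Size}\ge\sum_y\mathbb EP_X(A_y+rB).\tag{2}$$

Conversely, let $A_y$ be closed and convex, and take $G_y=A_y+bB$. Comparing support functions gives $\{x:x+\epsilon B\subseteq G_y\}=A_y+(b-\epsilon)B$ for $\epsilon\le b$. Hence $A_y$ is the core of $G_y$, and (2) holds with equality. We call these *convex-core rules*.

### A.1 Lemma 1

**Lemma 1.** *Fix a label $y$ and $\omega\in\{0,1\}$. For closed $A$ and $s\in\mathbb R$, let*

$$N_s(A)=P_X(A+rB)+\omega e^sP_y(A+wB).$$

*There is a jointly convex function $v:\mathbb R^d\times\mathbb R\to\mathbb R$ such that*

$$N_s(A)\ge\int_Ae^{v(x,s)}\,P_y(dx)\tag{3}$$

*for all $s$ and all closed $A$, with equality whenever $A=\{x:v(x,s)\le t\}$ for some $t\in\mathbb R$.*

**Proof.** Translate so that $P_y=\gamma$. Let $\nu_1$ be the density of $P_X$, so that $\nu_1\ge\pi_y\phi$. Let $\nu_2=\omega e^s\phi$, $r_1=r$ and $r_2=w$. Write $M_jg(x)$ for the Lebesgue average of $g$ over $x+r_jB$. Since $B$ is symmetric, $\int gM_jh\,dx=\int hM_jg\,dx$ for nonnegative $g,h$.

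Let $\mathcal G$ consist of the upper semicontinuous $g:\mathbb R^d\to(0,\infty)$ with $\log g\in L^1(\gamma)$. Suppressing $s$ from the notation, define

$$E_n(g)=\sum_{j=1}^2\int(M_jg^n)^{1/n}\,\nu_j\,dx,\qquad
E_\infty(g)=\sum_{j=1}^2\int\Big(\max_{x+r_jB}g\Big)\,\nu_j(x)\,dx,$$

and $F_n(g)=E_n(g)-\int\log g\,d\gamma$ for $1\le n\le\infty$. These quantities are nondecreasing in $n$. We will show that $F_\infty$ has a log-concave minimizer.

*Step 1: an update that preserves log-concavity.* Fix an integer $n\ge2$. Let $f(x,s)>0$ be jointly log-concave, with $f(\cdot,s)\in\mathcal G$ for every $s$. Define

$$Z=\sum_jM_j\big[\nu_j\,(M_jf^n)^{1/n-1}\big],\qquad f_+=(\phi/Z)^{1/n}.\tag{4}$$

All averages here are of continuous functions over compact sets, and $0<Z<\infty$.

By (F1), $M_jf^n$ is jointly log-concave, so its power $1/n-1$ is log-convex. The ratio $Z(x,s)/\phi(x)$ is a sum over $j$ of averages over $z\in r_jB$ of

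$$\frac{\nu_j(x+z)}{\phi(x)}\,\big(M_jf^n(x+z,s)\big)^{1/n-1}.$$

For fixed $z$, the first factor is either zero or a sum of exponentials of affine functions of $(x,s)$. Hence $Z/\phi$ is log-convex by (F1), and $f_+$ is jointly log-concave.

*Step 2: progress of the update.* Fix $s$. Concavity gives $u^{1/n}\le(1-\frac1n)u_0^{1/n}+\frac1n\,u\,u_0^{1/n-1}$. Apply this with $u=M_jf_+^n$ and $u_0=M_jf^n$, and integrate. Since $\int f_+^nZ\,dx=1$,

$$E_n(f_+)\le\Big(1-\frac1n\Big)E_n(f)+\frac1n.\tag{5}$$

For $g\in\mathcal G$, Hölder's inequality gives $M_j(gf^{n-1})\le(M_jg^n)^{1/n}(M_jf^n)^{1-1/n}$. Therefore

$$E_n(g)\ge\int gf^{n-1}Z\,dx=\int gf^{n-1}f_+^{-n}\,d\gamma.\tag{6}$$

We have $-n\log f_+\le f^{n-1}f_+^{-n}-(n-1)\log f$, and the right side is $\gamma$-integrable by (6) with $g=1$. The concave function $\log f_+$ also has an affine upper bound. Thus $f_+\in\mathcal G$.

Applying $u\ge1+\log u$ to the last integrand in (6) gives

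$$-\int\log f_+\,d\gamma\le-\Big(1-\frac1n\Big)\int\log f\,d\gamma+\frac{F_n(g)-1}{n}.$$

Adding (5), we obtain

$$F_n(f_+)\le\Big(1-\frac1n\Big)F_n(f)+\frac1nF_n(g).$$

Let $f_n$ be the result of $n^2$ updates starting from $f=1$, and let $\eta_n=(1-1/n)^{n^2}\to0$. For every $s$ and every $g\in\mathcal G$,

$$F_n(f_n)\le\eta_n(1+\omega e^s)+(1-\eta_n)F_\infty(g).\tag{7}$$

*Step 3: passage to the limit.* The inequality $\phi(x+z)+\phi(x-z)\ge2e^{-\|z\|_2^2/2}\phi(x)$ shows that $M_1\nu_1\ge c\phi$ for some $c>0$. Hence $E_n(g)\ge E_1(g)\ge c\int g\,d\gamma$. Also $cu-\log u\ge|\log u|-C$ for some $C$ and all $u>0$. By (7) with $g=1$, the convex functions $v_n=-\log f_n$ therefore satisfy

$$\int|v_n(x,s)|\,\gamma(dx)\le C+1+e^s.$$

Convex functions that are bounded in $L^1_{\rm loc}(\mathbb R^{d+1})$ are uniformly bounded and uniformly Lipschitz on compact sets. Along a subsequence, $v_n$ thus converges locally uniformly to a finite convex function $v$. Put $f=e^{-v}$.

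Fix $s$. The values and subgradients of $v_n(\cdot,s)$ at the origin are bounded, so $v_n(x,s)\ge-C_s(1+\|x\|_2)$. Fatou's lemma shows that $f\in\mathcal G$. Together with (7), it also shows that for each finite $k$,

$$F_k(f)\le\liminf_nF_k(f_n)\le\liminf_nF_n(f_n)\le F_\infty(g).$$

Since $f$ is continuous, $F_k(f)\uparrow F_\infty(f)$ by monotone convergence. Thus $f$ minimizes $F_\infty$ over $\mathcal G$, and the minimum is finite.

*Step 4: optimality conditions.* For closed $A$ and $\eta>0$, we have $E_\infty(f+\eta1_A)\le E_\infty(f)+\eta N_s(A)$. Minimality gives

$$N_s(A)\ge\int_A\frac{\log(1+\eta/f)}{\eta}\,d\gamma.$$

Letting $\eta\downarrow0$ proves (3).

The function $t\mapsto F_\infty(tf)$ is minimized at $t=1$, so $E_\infty(f)=1$. The layer-cake formula then gives

$$\int_0^\infty N_s(\{f\ge u\})\,du=1=\int_0^\infty\!\int_{\{f\ge u\}}f^{-1}\,d\gamma\,du.$$

Hence (3) is an equality on $\{f\ge u\}$ for almost every $u$. For any other $u>0$, take such levels $u'\uparrow u$ and use $N_s(\{f\ge u\})\le N_s(\{f\ge u'\})$. ∎

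### A.2 Proof of Theorem 1

*The one-sided problem.* Apply Lemma 1 with $\omega=0$, and write $v=v(\cdot,0)$. Let $\psi(z)$ be the $\Phi(z)$-quantile of $v$ under $P_y$.

By (2) and (3), label $y$ contributes at least $\mathbb E\int_{A_y}e^v\,dP_y$ to the size. Subject to $\mathbb EP_y(A_y)\ge q$, this is smallest when the mass is placed on the lowest values of $v$, by the Neyman–Pearson argument.

For $t>\inf v$, the set $\{v=t\}$ lies in the boundary of a convex set and is null. The law of $v$ can therefore have an atom only at its minimum. So for $0<q<1$, the lowest mass $q$ is selected by a single core $\{v\le t\}$, thinned if $t=\min v$. For this core, (2) and (3) are equalities. The cases $q=0,1$ use $\emptyset$ and $\mathbb R^d$. Hence a thinned convex region attains

$$R_y(q)=\int_{-\infty}^{\Phi^{-1}(q)}e^{\psi(z)}\phi(z)\,dz.\tag{8}$$

Letting $t\to\infty$ in Lemma 1 shows that the full integral equals $1=R_y(1)$. The functions $R_y$ are continuous and increasing on $[0,1]$, so

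$$\mathrm{OPT}_1=\min\Big\{\sum_yR_y(q_y):\sum_y\pi_yq_y=L\Big\}.\tag{9}$$

*Existence for the band.* For closed convex $A$, possibly empty, consider the triple

$$V_y(A)=\big(P_X(A+rB),\ P_y(A+wB),\ P_y(A)\big).$$

These triples form a compact set. To see this, take a sequence $A_n$. By the Blaschke selection theorem, a subsequence either escapes every bounded set or converges locally to a nonempty closed convex set $A$. In the first case the triples tend to $V_y(\emptyset)=0$. In the second, for each $t\ge0$ the indicators of $A_n+tB$ converge to that of $A+tB$ off its boundary, which is null.

Consequently, among finite mixtures of deterministic convex-core rules, there is a band-valid rule $C^*$ of least size. Both constraints can be met strictly in this class, by reporting all labels with probability $1-\alpha$ and none otherwise. By Lagrange duality there are $\theta,\lambda\ge0$ such that $C^*$ minimizes

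$$\mathcal L=\mathrm{Size}+\theta\,\Gamma(a)-\lambda\,\Gamma(b)$$

over this class, with $\mathcal L(C^*)=\mathrm{Size}(C^*)+\theta U-\lambda L$. Comparison with the empty rule shows that $\lambda>0$.

For each $y$, choose $\omega,s_0,t$ with $\omega e^{s_0}=\theta\pi_y$ and $e^t=\lambda\pi_y$. Put $J_y(A)=N_{s_0}(A)-e^tP_y(A)$ and $v_0=v(\cdot,s_0)$. For every closed $A$, Lemma 1 gives

$$J_y(A)\ge\int_A(e^{v_0}-e^t)\,dP_y\ge J_y(\{v_0\le t\}).\tag{10}$$

By (2), every rule has $\mathcal L\ge\sum_y\mathbb EJ_y(A_y)$, with equality for convex-core rules. The last set in (10) is convex, so $C^*$ minimizes $\mathcal L$ over *all* rules. Moreover, every core that $C^*$ uses with positive probability minimizes its $J_y$.

Every band-valid rule $C$ now satisfies

$$\mathrm{Size}(C)\ge\mathcal L(C)-\theta U+\lambda L\ge\mathrm{Size}(C^*).$$

Thus $C^*$ attains $\mathrm{OPT}_2$. If $\theta=0$, this inequality only needs $\Gamma(b)\ge L$, and then $\mathrm{OPT}_2=\mathrm{OPT}_1$.

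*Reduction to one coin.* Suppose $\mathrm{OPT}_2>\mathrm{OPT}_1$, so that $\theta>0$ and $\omega=1$. Fix $y$ and let $m(s)=\inf_xv(x,s)$. This function is convex, by joint convexity of $v$.

If $t>m(s_0)$, then (10) forces every minimizer of $J_y$ to agree almost everywhere with $\{v_0\le t\}$. This set has nonempty interior, so it is the only closed convex minimizer. Label $y$ is not randomized.

If $t\le m(s_0)$, then $\min J_y=0$. A nonempty minimizer $A$ has $e^tP_y(A)=N_{s_0}(A)>0$. By (3),

$$h_A(s):=\log\frac{N_s(A)}{P_y(A)}\ge m(s)\quad\text{for all }s,$$

and so $h_A(s_0)=t=m(s_0)$. The convex function $m$ is finite at $s_0$ and nowhere $+\infty$, so it has a supporting line at $s_0$. Fix one, with slope $\xi$. This line touches the differentiable function $h_A$ from below, so $h_A'(s_0)=\xi$. This says that $e^{s_0}P_y(A+wB)=\xi N_{s_0}(A)$, and therefore

$$V_y(A)=P_y(A)\cdot\big((1-\xi)e^t,\ \xi e^{t-s_0},\ 1\big).$$

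The triples of all minimizers thus lie on one ray. Among the finitely many cores that $C^*$ uses for label $y$, take one with the largest $P_y(A)$. Thinning it reproduces the expected triple of that label. Doing so for each label preserves the size, $\Gamma(a)$ and $\Gamma(b)$. ∎

### A.3 Proof of Theorem 2

Use $v$ and $\psi$ from (8). By convexity of $v$ and (F2), the set

$$\{(z,t):\gamma(v\le t)\ge\Phi(z)\}$$

is convex. It is the epigraph of $\psi$, so $\psi$ is convex.

The function $D(z)=R_y(\Phi(z))$ is a distribution function with density $e^\psi\phi$. It suffices to show that $(\Phi^{-1}\circ D)'\le1$. This is a one-dimensional contraction estimate, which we prove directly.

Fix $z$ and a subgradient $k$ of $\psi$ at $z$. For some $c>0$,

$$e^{\psi(u)}\phi(u)\ge c\,\phi(u-k)\quad\text{for all }u,$$

with equality at $u=z$. Integrating on each side of $z$ gives $D(z)\ge c\Phi(z-k)$ and $1-D(z)\ge c(1-\Phi(z-k))$. Hence $c\le1$, and $D(z)=c\Phi(z-k)+(1-c)u_0$ for some $u_0\in[0,1]$.

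The function $I=\phi\circ\Phi^{-1}$ is nonnegative and concave on $[0,1]$. Therefore

$$I(D(z))\ge c\,I(\Phi(z-k))=c\,\phi(z-k)=D'(z).$$

Since $(\Phi^{-1}\circ D)'=D'/I(D)$, the claim follows. ∎

### A.4 Proof of Theorem 3

**Part (a).** Let $\Lambda(z)=\log(\Phi(z)/\Phi(-z))$. By (F4), $\Lambda'(z)=H(z)+H(-z)$ is even and convex, and hence nondecreasing in $|z|$. Its integral over an interval of length $\Delta$ is smallest when the interval is centered at zero:

$$\Lambda(z+\Delta)-\Lambda(z)\ge2\Lambda(\Delta/2)=\log\rho.$$

So multiplying odds by $\rho$ raises the probit by at most $\Delta$.

Take a minimizer $(q_y)$ in (9), and define $\kappa_y,q_y'$ by (1). Theorem 2 gives $R_y(q_y')\le T_\Delta(R_y(q_y))$. This also holds for $q_y\in\{0,1\}$, where $q_y'=q_y$.

For each label, use the region attaining $R_y(q_y')$, and keep it with probability $\kappa_y$. As in Proposition 1, this rule is band-valid. By concavity of $T_\Delta$,

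$$\mathrm{OPT}_2\le\sum_yR_y(q_y')\le\sum_yT_\Delta(R_y(q_y))\le K\,T_\Delta(\mathrm{OPT}_1/K).$$

For the second inequality, write $\Phi(u)=\mathrm{OPT}_1/K$ and $h=\phi(u)/\Phi(u)$. Log-concavity of $\Phi$ gives $\Phi(u+\Delta)\le\Phi(u)e^{\Delta h}$. For standard normal $W$, we have $h=\mathbb E[-W\mid W\le u]$. By Jensen's inequality,

$$e^{h^2}\le\mathbb E[e^{-hW}\mid W\le u]\le e^{h^2/2}/\Phi(u).$$

Thus $h\le\sqrt{2\log(K/\mathrm{OPT}_1)}$. Finally, size is at least coverage, so $\mathrm{OPT}_1\ge L\ge1/2$.

**Part (b).** *The model.* Let $\tau=\sqrt{2\log K}$. Take isotropic noise with standard deviation $\tau^{-1/4}$, and rescale so that the noise is standard. In the new units, $w\to\infty$ and $r^2=O(\sqrt\tau)$. Put

$$c=\sqrt{2\beta(\alpha+\beta)},\qquad M=c+\alpha+\beta<1,\qquad \mu=\tau+r-\Delta/2.$$

By the definition of $\Delta$,

$$\Phi(-\Delta/2)=\frac cM,\qquad\Phi(\Delta/2)=\frac{c}{c+2\beta}.$$

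Class $K$ has mean $0$ and probability $1-M$. Each class $y<K$ has mean $\mu e_y$ and probability $M/(K-1)$, where $e_y$ is the $y$-th coordinate vector.

*One-sided coverage is cheap.* Use the cores $A_K=\mathbb R^d$ and $A_y=\{x_y\ge\tau+r\}$. Then $\Gamma(b)=1-M+c=L$. Since $A_y+rB=\{x_y\ge\tau\}$,

$$\mathrm{Size}\le1+\sum_{y<K}\big(\pi_y+\Phi(-\tau)\big)\le2+Ke^{-\tau^2/2}=3.$$

*The band forces high coverage for many labels.* Fix $z<\Delta/2$ and $\bar q$ with $\Phi(z)<\bar q<c/(c+2\beta)$. Consider any band-valid rule. Define the random variables $q_y=P_y(A_y)$ and $p_y=P_y(A_y+wB)$. By (2),

$$\mathbb E\sum_{y<K}\pi_yq_y\ge c,\qquad\mathbb E\sum_{y<K}\pi_y(p_y-q_y)\le2\beta.\tag{11}$$

The $\ell_p$ unit ball contains the Euclidean one, so (F3) applies. If $q_y\le\bar q$, concavity gives

$$p_y\ge T_w(q_y)\ge q_y\,T_w(\bar q)/\bar q,\qquad\text{where }T_w(\bar q)\to1.$$

By the second inequality in (11), terms with $q_y\le\bar q$ contribute at most $2\beta\bar q/(1-\bar q)+o(1)$ to the first sum. Our choice of $\bar q$ makes $2\beta\bar q/(1-\bar q)<c$. Hence there is $c_1>0$, independent of the rule, such that for large $K$,

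$$\mathbb E\,\#\{y<K:q_y>\bar q\}\ge c_1K.\tag{12}$$

*Each such label is expensive.* Fix $y<K$ and a core with $P_y(A_y)>\bar q$. Under $P_y$, write $x_y=\mu-W$. Then $W$ and the other coordinates are independent standard normals. Consider the event

$$\mathcal E=\Big\{W\ge z,\ \ \max_{k\ne y}x_k\ge\tau-\tau^{-1/2}\Big\}.$$

The normal tail asymptotic gives $(K-2)\Phi(-\tau+\tau^{-1/2})\to\infty$. Hence $P_y(\mathcal E^c)\le\Phi(z)+o(1)$, and $P_y(A_y\cap\mathcal E)$ is bounded away from zero.

Let $\nu$ be the density of $P_X$ and put $u=\mu-r=\tau-\Delta/2$. The label contributes at least

$$P_X(A_y-re_y)=\int_{A_y}\frac{\nu(x-re_y)}{\phi(x-\mu e_y)}\,P_y(dx)$$

to the size. On $\mathcal E$, keep only the mixture component $k$ that attains the maximum in the definition of $\mathcal E$. The integrand is then at least

$$\frac{M}{K-1}\,\exp\!\Big(\mu x_k-\frac{\mu^2}2\Big)\exp\!\Big(uW-\frac{u^2}2\Big).$$

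On $\mathcal E$, the two exponents satisfy

$$\mu x_k-\frac{\mu^2}2\ge\frac{\tau^2}2-\frac{(\mu-\tau)^2}2-\frac{\mu}{\sqrt\tau}=\frac{\tau^2}2-O(\sqrt\tau),$$

$$uW-\frac{u^2}2\ge-\frac{\tau^2}2+\tau\Big(z+\frac\Delta2\Big)-O(1).$$

So each label counted in (12) contributes at least $K^{-1}\exp(\tau(z+\Delta/2)-O(\sqrt\tau))$. It follows that

$$\liminf_{K\to\infty}\frac{\log\mathrm{OPT}_2}{\tau}\ge z+\frac\Delta2.$$

The models do not depend on $z$, so we may let $z\uparrow\Delta/2$. ∎

### A.5 Proofs of the remarks

**Remark 1.** Normalize so that $P_X=\gamma$. Then $P_y$ has a density $p$ for which $p/\phi$ is positive, log-concave and at most $1/\pi_y$.

Repeat the proof of Lemma 1 with $\omega=0$ and $\nu_1=\phi$. Replace $\gamma$ by $P_y$ throughout, and use $f_+=(p/Z)^{1/n}$ in (4). Step 1 holds because $p/Z=(p/\phi)/(Z/\phi)$ is log-concave. Step 3 holds because $M_1\phi\ge c\phi\ge c\pi_yp$. Steps 2 and 4, and the derivation of (8) and (9), are unchanged.

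The function $\tilde v(x)=\min_{x+rB}v$ is convex, and $\{\tilde v\le t\}=\{v\le t\}+rB$. The equality in Lemma 1 says that the law of $v$ under $P_y$ has density $e^{-t}$ with respect to the law of $\tilde v$ under $\gamma$. Let $\tilde\psi(z)$ be the $\Phi(z)$-quantile of the latter law. It is convex by (F2). The optimal region with size contribution $\Phi(z)$ has coverage

$$\tilde D(z)=\int_{-\infty}^ze^{-\tilde\psi}\phi.$$

Caffarelli's (2000) theorem states, in dimension one, that the increasing map from $\gamma$ to a probability measure $e^{-\tilde\psi}\gamma$ with $\tilde\psi$ convex is 1-Lipschitz. Here that map is $\tilde D^{-1}\circ\Phi=\Phi^{-1}\circ R_y\circ\Phi$. This proves Theorem 2, and Theorem 3(a) follows as before. ∎

**Remark 2.** Take $d=K$ and equally likely classes. Class $y$ has an outer atom $(r+w)e_y$ of mass $L$ and an inner atom $re_y$ of mass $1-L$.

The cores $A_y=\{(r+w)e_y\}$ give $\Gamma(b)=L$. No set $A_y+rB$ contains an atom of another class, so $\mathrm{OPT}_1\le1$.

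Now take a band-valid rule and a uniformly random label. Let $t_1$ be the probability that its core contains its inner atom. Let $t_2$ be the probability that the core contains the outer atom but not the inner one. Then $L\le\Gamma(b)\le t_1+Lt_2$.

In the second event, the inner atom is covered at strength $a$ but not at strength $b$. Hence $(1-L)t_2\le2\beta$, which gives $t_1\ge L(1-1/\rho)$.

In the first event, $A_y+rB$ contains every inner atom, so the label contributes at least $1-L$. Therefore

$$\mathrm{Size}\ge KL(1-1/\rho)(1-L)=L(\alpha-\beta)K.\qquad∎$$
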